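# Sharp Anytime Regret for Matrix Multiplicative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** For matrix Learning from Expert Advice (LEA) in dimension $d$, Gong, Li, Wang and Zhang proved the anytime regret bound $\sqrt T(\sqrt{8S}+6+2\sqrt2)$, where $S$ is the relative entropy of the comparator to the maximally mixed state. We prove the bound $\sqrt T(\sqrt{2S}+2.4)$, still using one eigendecomposition per round. The leading constant is optimal, and the additive term cannot be removed.

We also determine the price of not knowing the horizon. The least $\gamma_d$ for which regret $\gamma_d\sqrt T$ is achievable at all times satisfies
$$\gamma_d^2=2\log d+2\log\log d+O(\log\log\log d).$$
Already for ordinary experts, the upper bound improves a recent theorem of Cai et al., and the lower bound separates the anytime problem from the fixed-horizon problem for all large $d$.

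The method extends to arbitrary prior states and to a dimension-free bound in which a cumulative variance replaces $T$. We apply it to learning quantum states. We also characterize the $C^2$ functions that satisfy the one-sided Jensen trace inequality, proving a conjecture of Gong et al.

## 1 Introduction

Matrix Multiplicative Weight Update (MMWU) [21] underlies algorithms for semidefinite programming [2] and quantum state learning [1]. These applications rest on its guarantee in the following game.

**Definition 1 (Matrix LEA).** Let $\Delta_{d\times d}$ be the set of $d\times d$ density matrices. In round $t$ the learner plays $X_t\in\Delta_{d\times d}$ and then sees a Hermitian $G_t$ with $\|G_t\|_{\rm op}\le1$. Writing $\langle A,B\rangle=\operatorname{tr}(AB)$, the regret against $X\in\Delta_{d\times d}$ is
$$\operatorname{Reg}_T(X)=\sum_{t=1}^T\langle G_t,X_t-X\rangle .$$
A bound is *anytime* if a single algorithm satisfies it for all $T$.

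Diagonal matrices give vector LEA with losses in $[-1,1]$, and we quote all earlier results in this normalization. Let $S(X\|\pi)=\langle X,\log X-\log\pi\rangle$. If $T$ and a radius $r\ge S(X\|I/d)$ are known, tuned MMWU has regret at most $\sqrt{2rT}$. Knowing neither, the main theorem of Gong, Li, Wang and Zhang [13] gives
$$\operatorname{Reg}_T(X)\le\sqrt T\Big(\sqrt{8S(X\|I/d)}+6+2\sqrt2\Big).\tag{1}$$
The gap between these bounds raises two questions.

**(A) The leading constant.** The leading term of (1) is twice that of tuned MMWU, and [13] records the optimal anytime constant as open.

> *Can one algorithm match the leading term of tuned MMWU for every horizon and every comparator?*

**(B) The price of an unknown horizon.** For vector LEA and the worst comparator, Cai et al. [5] recently obtained anytime regret $\sqrt{2T\log d}+O(\sqrt{T\log\log d})$. They note that, for large $d$, no lower bound above $\sqrt{2T\log d}$ is known.

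> *Does an unknown horizon cost anything in high dimension, and if so, how much?*

We answer both questions.

### 1.1 Our results

#### 1.1.1 Matching tuned MMWU

**Theorem 2 (see Theorem 10 and Remark 11).** *For every positive definite $\pi\in\Delta_{d\times d}$, there is an algorithm such that, for all $T\ge1$ and $X\in\Delta_{d\times d}$,*
$$\operatorname{Reg}_T(X)\le\sqrt T\Big(\sqrt{2S(X\|\pi)}+2.4\Big).$$
*For $\pi=I/d$, a round takes one eigendecomposition and one scalar root search.*

The constant $\sqrt2$ cannot be lowered [18]. Proposition 15 shows that $2.4$ cannot be replaced by a function of the relative entropy that vanishes at zero or at infinity.

For question (B), let $\gamma(d,r)$ be the infimum of all $\gamma$ such that some algorithm guarantees $\operatorname{Reg}_T(X)\le\gamma\sqrt T$ for all $T\ge1$ and all $X$ with $S(X\|I/d)\le r$. The unrestricted problem is $r=\log d$.

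**Theorem 3 (see Theorems 10 and 13).** *There are absolute constants $r_0,C$ such that, whenever $r_0\le r\le\log d$,*
$$2r+2\log r-10\log\log r-C\ \le\ \gamma(d,r)^2\ \le\ 2r+2\log r+C .$$
*The same bounds hold for vector LEA.*

The table compares the anytime guarantees, with $S=S(X\|I/d)$.

| Result | Setting | Bound on $\operatorname{Reg}_T/\sqrt T$ |
|---|---|---|
| Gong et al. [13] | matrix, each comparator | $\sqrt{8S}+6+2\sqrt2$ |
| Theorem 2 | matrix, each comparator | $\sqrt{2S}+2.4$ |
| Cai et al. [5] | vector, worst comparator | $\sqrt{2\log d}+O(\sqrt{\log\log d})$ |
| Theorem 3 (tight) | matrix or vector, worst comparator | $\sqrt{2\log d}+(1+o(1))\dfrac{\log\log d}{\sqrt{2\log d}}$ |

#### 1.1.2 Easy loss sequences and further results

A variant of the algorithm improves the order of (1) when the losses have small variance.

**Theorem 4 (see Theorem 12).** *There is an algorithm with*
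$$\operatorname{Reg}_T(X)\le\sqrt{V_T}\Big(\sqrt{2S(X\|\pi)}+2.7\Big)+O\big(1+S(X\|\pi)\big)$$
*for all $T$ and $X$. Here $V_T\le\sum_t\|G_t\|_{\rm op}^2$ is the sum of the variances of the $G_t$ in states computed by the algorithm.*

This yields a small-loss bound for learning quantum states (Corollary 16). Separately, Theorem 17 shows that the one-sided Jensen trace inequality of [13] holds for $\Phi\in C^2$, at all scales, exactly when $\Phi''$ is nonnegative and convex. Their conjecture on even monomials follows.

### 1.2 Overview of techniques

**Normalizing by a shift.** The reduction in [13] divides by the trace and recenters the losses. Recentering can double their norm, which causes the factor two in (1). We instead shift the cumulative loss by the multiple of $I$ that gives the prediction trace one. Hoeffding's lemma absorbs any change in this shift between rounds.

**A moving prior.** To keep predictions positive, we mix matrix exponentials over positive learning rates $\eta$ only. The density $\eta^{-2}$ has the right scaling but diverges at zero, so we cut it off at $1/\sqrt t$. Mass then enters at the cutoff as $t$ grows. We pay for it by removing mass at $2/\sqrt t$. Doubling a learning rate at least squares the partition function, so the net cost is $O(\sqrt T)$ in every dimension.

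**A two-scale adversary.** One group of experts moves independently. A second group first moves in unison. The game usually ends after this phase, and the first group supplies the comparator. In the rare event that the second group is far ahead, its members split up and play much longer, until one crosses a square-root boundary. This rare branch produces the term $2\log r$.

### 1.3 Related works

**Parameter-free LEA.** Comparator-adaptive bounds go back to [7], and mixtures over learning rates are used in [9, 16]. The erfi potential comes from [14, 22]. From [13] we take the Laplace-transform view of that potential, which suggests the density $\eta^{-2}$, and the combination of Golden–Thompson with a discrete derivative. Shift normalization is standard in regularized-leader and mirror-descent methods [3, 8, 18]. Activating learning rates over time also appears in [5]. The new ingredient in our upper bound is the cancellation in Lemma 8, combined with a shift that costs nothing.

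**Anytime constants.** Harvey, Liaw, Perkins and Randhawa [14] solved the two-expert problem, and we borrow their use of stopping at a square-root boundary. Harvey, Liaw and Portella [15] matched the fixed-horizon constant for independent Brownian experts. A related inequality, quoted in [5, §1.3], bounds the expected $\ell_\infty$ norm of a stopped martingale with unit-bounded increments by $(\sqrt{2\log d}+3)\,\mathbb E\sqrt\tau$. The best earlier adversarial bound for large $d$ that we know of is that of [5].

**Variance bounds.** Measuring variance under the curvature of the potential follows Freund et al. [12] and Luo [17], who treat vector LEA. The former prove $\epsilon$-quantile regret $O(\sqrt{V_T\log(V_T/\epsilon)})$ for $V_T>\log d$ and announce $O(\sqrt{(V_T+\log d)\log(1/\epsilon)})$. The latter's bound contains $\log\log T$. Theorem 4 has no extra $\log V_T$, $\log d$ or $\log\log T$ term. Each algorithm defines its own $V_T$, however, so the bounds are not comparable sequence by sequence.

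### 1.4 Outlook

**The remaining gap.** We do not know whether the $\log\log r$ term in Theorem 3 can be removed.

**General priors.** For $\pi\ne I/d$, the exponentials in our mixture need not commute. It is open whether a constant number of eigendecompositions per round suffices in that case.

### 1.5 Roadmap

Section 2 lists standard tools. Section 3 develops the moving prior, which Section 4 turns into algorithms. Lower bounds are in Section 5 and quantum applications in Section 6. The appendices contain two deferred proofs and the trace inequality.

## 2 Preliminaries

Logarithms are natural. Fix a positive definite $\pi\in\Delta_{d\times d}$, and put
$$L_t=\sum_{s\le t}G_s,\qquad E_t(\eta)=\exp(\log\pi-\eta L_t),\qquad Z(A)=\operatorname{tr}\exp(\log\pi+A).$$

**Lemma 5 (Golden–Thompson; see [4]).** *For Hermitian $A,B$, we have $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.*

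**Lemma 6 (Gibbs variational principle; see [6]).** *For Hermitian $A$,*
$$\log Z(A)=\max_{X\in\Delta_{d\times d}}\big[\langle A,X\rangle-S(X\|\pi)\big].$$

Since relative entropy is nonnegative, Lemma 6 implies $Z(2A)\ge Z(A)^2$.

**Lemma 7 (Hoeffding's lemma with an arbitrary mean).** *For $\eta>0$ and $b\in\mathbb R$,*
$$\cosh\eta+b\sinh\eta\le e^{\eta b+\eta^2/2}.$$

*Proof.* For $|b|\le1$, this is Hoeffding's lemma for a random sign of mean $b$. As a function of $b$, the left side is the secant line of $e^{\eta b}$ through $b=\pm1$. By convexity it is at most $e^{\eta b}$ when $|b|>1$. ∎

We also use two classical facts about independent standard Gaussians $\xi,\zeta_1,\zeta_2,\dots$ (see [10]). For $z\ge1$ and $N\to\infty$,
$$\mathbb P(\xi\ge z)=\Theta\Big(\frac{e^{-z^2/2}}z\Big),\qquad \mathbb E\max_{i\le N}\zeta_i=\sqrt{2\log N}-O\Big(\frac{\log\log N}{\sqrt{\log N}}\Big).\tag{2}$$

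## 3 A Moving Prior on Learning Rates

Fix $\alpha>0$, a cap $\bar\eta\in(0,\infty]$, and $\psi(\eta)=\eta^2/2+c\eta^3$ with $c\ge0$. The main theorem uses $\bar\eta=\infty$ and $c=0$. For a clock value $U>0$, define
$$w=2\cdot\mathbf 1_{[1,\infty)}-\mathbf 1_{[2,\infty)},\qquad \mu_U(d\eta)=\frac{\alpha}{2e}\,\frac{w(\eta\sqrt U)}{\eta^2}\,d\eta\quad\text{on }(0,\bar\eta).$$
This is a nonnegative measure of mass at most $3\alpha\sqrt U/(4e)\le\alpha\sqrt U$. For Hermitian $A$, let
$$W_{U,A}(\eta)=e^{-\psi(\eta)U}Z(\eta A),\qquad F_U(A)=\int W_{U,A}\,d\mu_U .$$
The function $W_{U,A}$ is bounded, because $Z(\eta A)\le e^{\eta\|A\|_{\rm op}}$. The inequality $Z(2\eta A)\ge Z(\eta A)^2$ gives
$$W_{U,A}(2\eta)\ge e^{-U(\eta^2+6c\eta^3)}\,W_{U,A}(\eta)^2.\tag{3}$$

**Lemma 8 (Cost of moving the prior).** *Let $0<U\le U'$ and $2/\sqrt U<\bar\eta$. Suppose $W\ge0$ is bounded and continuous, and that $W(2\eta)\ge e^{-\theta}W(\eta)^2$ for $0<\eta\le1/\sqrt U$. Then*
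$$\int W\,d\mu_{U'}-\int W\,d\mu_U\le\alpha e^{\theta-1}\big(\sqrt{U'}-\sqrt U\big).$$

*Proof.* We have
$$w(\eta\sqrt{U'})-w(\eta\sqrt U)=2\cdot\mathbf 1_{[1/\sqrt{U'},\,1/\sqrt U)}(\eta)-\mathbf 1_{[2/\sqrt{U'},\,2/\sqrt U)}(\eta).$$
Substitute $\eta=1/s$ in the first term and $\eta=2/s$ in the second. The difference of integrals becomes
$$\frac\alpha{2e}\int_{\sqrt U}^{\sqrt{U'}}\Big[2W(1/s)-\tfrac12W(2/s)\Big]ds .$$
With $y=W(1/s)$, the integrand is at most $2y-e^{-\theta}y^2/2\le2e^\theta$. ∎

The second lemma converts control of the potential into a regret bound.

**Lemma 9 (Conjugate bound).** *Let $u\ge5/2$ and $u+3/2\le\bar\eta\sqrt U$. For every Hermitian $A$ and every $X\in\Delta_{d\times d}$, with $S=S(X\|\pi)$,*
$$\langle A,X\rangle-F_U(A)\le\sqrt U\Big[\frac u2+\frac{S+\log(u/\alpha)}u\Big]+c\Big(u^2+\frac94\Big).$$

*Proof.* Put $x=\langle A,X\rangle/\sqrt U$ and substitute $\eta=z/\sqrt U$. Keep only $z\in[u-\frac32,u+\frac32]$, where $w(z)\ge1$. For $z$ uniform on this interval, Lemma 6 gives
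$$F_U(A)\ge\frac{3\alpha\sqrt U}{2e}\;\mathbb E\exp\Big(zx-\frac{z^2}2-\frac{cz^3}{\sqrt U}-S-2\log z\Big).$$
Here $\mathbb Ez=u$, $\mathbb Ez^2=u^2+\frac34$, $\mathbb Ez^3=u^3+\frac94u$ and $\mathbb E\log z\le\log u$. Jensen's inequality and $\frac32e^{-3/8}>1$ yield
$$F_U(A)\ge\frac{\sqrt U}u\,e^{y-1},\qquad y=ux-\frac{u^2}2-S-\log\frac u\alpha-\frac{cu(u^2+9/4)}{\sqrt U}.$$
Apply $e^{y-1}\ge y$ and rearrange. ∎

## 4 Algorithms and Analysis

### 4.1 Main result

In this subsection $\bar\eta=\infty$ and $c=0$.

> **Algorithm 1.** In round $t$, play
> $$X_t=\int\sinh(\eta)\,e^{-\eta a_t-\eta^2t/2}\,E_{t-1}(\eta)\,\mu_t(d\eta),$$
> where $a_t\in\mathbb R$ is chosen so that $\operatorname{tr}X_t=1$.

For every value of the shift, the integral converges to a positive definite matrix. Its trace decreases continuously and strictly from $\infty$ to $0$ as the shift increases. Hence $a_t$ exists and is unique.

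**Theorem 10 (Main).** *For all $T\ge1$ and $X\in\Delta_{d\times d}$, with $S=S(X\|\pi)$, Algorithm 1 satisfies*
$$\operatorname{Reg}_T(X)\le\sqrt T\Big[\alpha+\inf_{u\ge5/2}\Big(\frac u2+\frac{S+\log(u/\alpha)}u\Big)\Big].\tag{4}$$
*In particular:*

1. *If $\alpha=1/2$, then $\operatorname{Reg}_T(X)\le\sqrt T(\sqrt{2S}+2.4)$.*
2. *If $r\ge25/8$ and $\alpha=1/\sqrt{2r}$, then every $X$ with $S\le r$ satisfies*
$$\operatorname{Reg}_T(X)\le\sqrt T\Big(\sqrt{2r}+\frac{1+\log(2r)}{\sqrt{2r}}\Big).$$

*Proof.* For $t\ge1$, put $A_t=-L_t-a_tI$ and $W_t=W_{t,A_t}$. Set $a_0=0$ and $W_0\equiv1$. Fix $t\ge1$ and write
$$b=a_t-a_{t-1},\qquad M(\eta)=e^{-\eta a_t-\eta^2t/2}E_{t-1}(\eta).$$
Then $\operatorname{tr}M=e^{-\eta b-\eta^2/2}W_{t-1}(\eta)$. The spectrum of $G_t$ lies in $[-1,1]$, so scalar convexity gives $e^{-\eta G_t}\preceq\cosh(\eta)I-\sinh(\eta)G_t$. Therefore
$$\begin{aligned}
W_t(\eta)&\le\langle M,e^{-\eta G_t}\rangle&&\text{(Lemma 5)}\\
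&\le(\cosh\eta+b\sinh\eta)\operatorname{tr}M-\sinh(\eta)\langle M,G_t+bI\rangle\\
&\le W_{t-1}(\eta)-\sinh(\eta)\langle M,G_t+bI\rangle&&\text{(Lemma 7).}
\end{aligned}$$
Integrate against $\mu_t$. Since $\int\sinh(\eta)M\,d\mu_t=X_t$ has trace one,
$$\langle G_t,X_t\rangle+a_t-a_{t-1}+F_t(A_t)\le\int W_{t-1}\,d\mu_t .$$

For $t=1$, the right side is at most $\alpha$. For $t\ge2$, (3) allows us to apply Lemma 8 with $U=t-1$, $U'=t$ and $\theta=1$. The right side is then at most $F_{t-1}(A_{t-1})+\alpha(\sqrt t-\sqrt{t-1})$. Summing over $t$ gives
$$\sum_{t=1}^T\langle G_t,X_t\rangle\le\alpha\sqrt T-a_T-F_T(A_T).$$
Subtracting $\langle L_T,X\rangle$ and using $\operatorname{tr}X=1$, we get
$$\operatorname{Reg}_T(X)\le\alpha\sqrt T+\langle A_T,X\rangle-F_T(A_T).$$
Lemma 9 now proves (4).

For part 1, take $u=\max\{5/2,\sqrt{2S}\}$. Then
$$\frac u2+\frac Su\le\sqrt{2S}+\frac54,\qquad\frac{\log(2u)}u\le\frac{\log5}{5/2}<0.65.\tag{5}$$
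For part 2, take $u=\sqrt{2r}$. ∎

Squaring the coefficient in part 2 gives the upper bound of Theorem 3. If $\pi$ and the losses are diagonal, so are the predictions, so the theorem covers vector LEA.

**Remark 11 (Computational complexity).** For $\pi=I/d$, we have $X_t=d^{-1}h_t(-L_{t-1}-a_tI)$, where
$$h_t(s)=\frac{\alpha\sqrt t}{4e}\Big[\phi\Big(\frac{s+1}{\sqrt t}\Big)-\phi\Big(\frac{s-1}{\sqrt t}\Big)\Big],\qquad\phi(x)=\int_1^\infty e^{zx-z^2/2}\,\frac{w(z)}{z^2}\,dz .$$
The fixed scalar function $\phi$ plays the role of erfi in [13]. The algorithm stores only $L_{t-1}$ and diagonalizes it once per round. After that, each trial value of $a_t$ costs $2d$ evaluations of $\phi$.

The root search is short. We have $h_t(0)=\Theta(\alpha)$ and $t^{-1/2}\le(\log h_t)'(s)\le O(1+|s|)$. For $\alpha\le1$ this gives $|a_t|\le t+O(\sqrt t\log(e/\alpha))$. Thus $O(\log(t/(\alpha\delta)))$ bisection steps bring the trace within $\delta\le1/2$ of one. The matrix is monotone in the shift, so after normalization it is within $2\delta$ of $X_t$ in trace norm. This adds at most $2\delta$ to that round's loss. Errors do not propagate, since $X_t$ depends only on $t$ and $L_{t-1}$.

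### 4.2 Replacing time by variance

Now take $\alpha=1/2$, $\bar\eta=1/8$ and $c=2$. Let $\psi_0(\eta)=\eta^2(1+\eta)/2$.

> **Algorithm 2.** Set $U_0=1024$. In round $t$:
>
> 1. Let $M_t(\eta)=e^{-\eta a_t-\psi(\eta)U_{t-1}}E_{t-1}(\eta)$. Play $X_t=\int\eta M_t\,d\mu_{U_{t-1}}$, with $a_t$ chosen so that $\operatorname{tr}X_t=1$.
> 2. Let $Q_t$ be the density matrix proportional to $\int\psi_0M_t\,d\mu_{U_{t-1}}$.
> 3. After seeing $G_t$, set $v_t=\langle G_t^2,Q_t\rangle-\langle G_t,Q_t\rangle^2$ and $U_t=U_{t-1}+v_t$.

Put $V_T=\sum_{t\le T}v_t$, and note that $0\le v_t\le\|G_t\|_{\rm op}^2$. For $\pi=I/d$, both $X_t$ and $Q_t$ are spectral functions of $L_{t-1}$, so one eigendecomposition again suffices.

**Theorem 12 (Variance-adaptive regret).** *For all $T\ge1$ and $X\in\Delta_{d\times d}$, with $S=S(X\|\pi)$, Algorithm 2 satisfies*
$$\operatorname{Reg}_T(X)\le\sqrt{V_T+1024}\,\big(\sqrt{2S}+2.7\big)+17(S+1).$$

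The proof is in Appendix A.1.

## 5 Matching Lower Bounds

All losses in this section are diagonal, so the results apply to both vector and matrix LEA.

### 5.1 The price of an unknown horizon

**Theorem 13 (Anytime lower bound).** *There are absolute constants $r_0,C$ such that, for $r_0\le r\le\log d$,*
$$\gamma(d,r)^2\ge2r+2\log r-10\log\log r-C.$$

We need a weak form of Pickands' crossing estimate [19]. Appendix A.2 gives a direct proof.

**Lemma 14 (Boundary crossing).** *Let $B$ be a standard Brownian motion. There is an absolute $c_0>0$ such that, for all $y\ge2$, $s_0>0$ and $h\in(0,1]$, some finite set $\mathcal T\subset[s_0,s_0e^h]$ satisfies*
$$\mathbb P\big(B(s)\ge y\sqrt s\text{ for some }s\in\mathcal T\big)\ge c_0\,h\,y\,e^{-y^2/2}.$$

*Proof of Theorem 13.* Asymptotic notation refers to $r\to\infty$. Set $N=\lfloor e^r/4\rfloor$, $x=\sqrt{2\log N}$ and $\ell=\log x$. Define positive numbers $z,y,\gamma_0$ by
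$$z^2=2\ell-6\log\ell,\qquad y^2=x^2+2\ell-4\log\ell,\qquad\gamma_0^2=y^2+z^2-1 .$$
Then $\gamma_0^2=2r+2\log r-10\log\log r+O(1)$. We show that no algorithm guarantees regret $\gamma_0\sqrt T$ for all $T$.

**Step 1: a Gaussian game.** Take standard Gaussians $\xi,\zeta_1,\dots,\zeta_N$ and standard Brownian motions $B_1,\dots,B_N$, all independent. Expert $i$ of the first group has gain $\zeta_i$ at time $1$. Expert $i$ of the second group has gain $\xi+B_i(s)$ at time $1+s$.

Let $\mathcal T$ come from Lemma 14 with $s_0=y^2/z^2$ and $h=1/z$, and let $s_*=\max\mathcal T$. Define a time $\tau$ and a gain $R$ as follows.

- *Early stop.* If $\xi<z$, set $\tau=1$ and $R=\max_i\zeta_i$.
- *Success.* If $\xi\ge z$ and $\max_iB_i(s)\ge y\sqrt s$ for some $s\in\mathcal T$, take the first such $s$. Set $\tau=1+s$ and $R=\xi+\max_iB_i(s)$.
- *Failure.* Otherwise, set $\tau=1+s_*$ and $R=\xi+B_1(s_*)$.

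We claim that, for large $r$,
$$\mathbb E\big[R-\gamma_0\sqrt\tau\big]>0.\tag{6}$$

**Step 2: the three contributions.** We have $\gamma_0=x+O(\ell/x)$. By (2) and the independence of $\xi$ from the $\zeta_i$, the early stop contributes at least $-O(\ell/x)$ to (6).

Next, $Ne^{-y^2/2}=\ell^2/x$. By Lemma 14 and the independence of the $B_i$, the probability $q$ of failure given $\xi\ge z$ satisfies
$$q\le\exp\Big(-\frac{c_0\,y\,\ell^2}{xz}\Big)=\exp\big(-\Omega(\ell^{3/2})\big).$$
On failure, $R-\gamma_0\sqrt\tau\ge-|B_1(s_*)|-\gamma_0\sqrt{1+s_*}$, and $s_*=O(x^2)$. By Cauchy–Schwarz, failure contributes at least $-O(x^2\sqrt q)=-o(1/x)$.

On success, $R\ge z+y\sqrt s$. Write $s=s_0e^\lambda$ with $0\le\lambda\le1/z$. Then
$$\frac{(z+y\sqrt s)^2}{1+s}=y^2+z^2-\frac{(z\sqrt s-y)^2}{1+s}\ge y^2+z^2-z^2\big(1-e^{-\lambda/2}\big)^2\ge\gamma_0^2+\frac34 .$$
Since $\sqrt\tau\ge y/z$ and $1\le\gamma_0\le2y$, it follows that
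$$R-\gamma_0\sqrt\tau\ge\frac{\sqrt\tau}{4\gamma_0}\ge\frac1{8z}.$$
By (2), success has probability $(1-q)\,\mathbb P(\xi\ge z)=\Omega(\ell^3/(xz))$. It therefore contributes $\Omega(\ell^3/(xz^2))=\Omega(\ell^2/x)$. This dominates both negative contributions and proves (6).

**Step 3: discrete losses.** Represent the $2N$ experts by disjoint blocks of $\lfloor d/(2N)\rfloor\ge d/(4N)$ coordinates. The uniform state on a block has relative entropy at most $\log(4N)\le r$. Coordinates outside the blocks receive loss zero.

Fix an integer $m$. In each round every expert gains a uniform random sign, and its block receives the negative of that sign as its loss. During rounds $1,\dots,m$, the second group shares one sign per round. Apart from this, all signs are independent.

Replace $\zeta_i$ and $\xi$ by the gains over the first $m$ rounds, and $B_i(s)$ by the gain over the next $\lfloor ms\rfloor$ rounds, all divided by $\sqrt m$. The rule of Step 1 then defines a bounded stopping time $T_m$ and an expert with total gain $\sqrt m\,R_m$. Let $X^{(m)}$ be the uniform state on that expert's block.

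The rule uses finitely many variables, and its discontinuities have Gaussian measure zero. By the multivariate central limit theorem, $R_m-\gamma_0\sqrt{T_m/m}$ converges in law to $R-\gamma_0\sqrt\tau$ as $m\to\infty$. Its second moment is bounded uniformly in $m$, so the means converge too.

For any learner, $\sum_t\langle G_t,X_t\rangle$ is a martingale, so it has mean zero at $T_m$. By (6), for large $m$,
$$\mathbb E\big[\operatorname{Reg}_{T_m}(X^{(m)})-\gamma_0\sqrt{T_m}\big]=\sqrt m\;\mathbb E\big[R_m-\gamma_0\sqrt{T_m/m}\big]>0 .$$
Some realization therefore violates the bound $\gamma_0\sqrt T$. ∎

### 5.2 The additive term is necessary

For fixed $\alpha$, the bracket in (4) is at most $\sqrt{2S}+\alpha+o(1)$ as $S\to\infty$. The limiting excess can thus be made arbitrarily small. It cannot be zero, even with a known horizon. The assertion $f(0)>0$ below is a version of an observation in [11].

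**Proposition 15.** *Let $f:[0,\infty)\to\mathbb R$ be nondecreasing. Suppose that for every $d$ and $T$, some algorithm guarantees $\operatorname{Reg}_T(X)\le\sqrt T\,f(S(X\|I/d))$ for all $X$. Then*
$$f(0)>0\qquad\text{and}\qquad\liminf_{r\to\infty}\big(f(r)-\sqrt{2r}\big)>0 .$$

*Proof.* Take $d=2N$ and run only the first phase of the adversary above, with $m=T\to\infty$. Compare with the best expert of the first group and with the uniform state on the second group. This gives
$$\mathbb E\max\Big\{\max_i\zeta_i-f(\log2N),\ \xi-f(\log2)\Big\}\le0 .$$
Let $D_N=f(\log2N)-\mathbb E\max_i\zeta_i$. Jensen's inequality, conditionally on $\xi$, gives $\mathbb E\max\{-D_N,\xi-f(\log2)\}\le0$. Hence $D_N\ge0$, and then
$$D_N\ge\mathbb E\big(\xi-f(\log2)\big)_+>0.$$
This bound does not depend on $N$, so (2) and the monotonicity of $f$ prove the second assertion.

For the first, take $N=1$ and compare with $I/2$ and with the first expert:
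$$-f(0)<\mathbb E\max\Big\{\frac{\zeta_1+\xi}2-f(0),\ \zeta_1-f(\log2)\Big\}\le0.\qquad∎$$

## 6 Applications to Online Learning of Quantum States

In round $t$ the learner proposes a state $\rho_t$. It then receives an observable $O_t$ with $\|O_t\|_{\rm op}\le1$ and an arbitrary label $b_t\in[-1,1]$. Write $e_t(\sigma)=\operatorname{tr}(O_t\sigma)-b_t$.

**Corollary 16.** *The following bounds hold for every $T$ and every state $\rho$, with $S=S(\rho\|\pi)$.*

1. *For the loss $|e_t|$, Algorithm 1 with $\alpha=1/2$ has regret at most $\sqrt T(\sqrt{2S}+2.4)$.*
2. *If $b_t=\operatorname{tr}(O_t\rho)$ and that algorithm is updated only when $|e_t(\rho_t)|\ge\epsilon$, there are at most $(\sqrt{2S}+2.4)^2/\epsilon^2$ such rounds.*
3. *For the loss $e_t^2$, Algorithm 2 has regret $O\big(\sqrt{K(1+S)}+1+S\big)$, where $K=\sum_{t\le T}e_t(\rho)^2$.*

*Proof.* For part 1, use the subgradients $G_t=\operatorname{sgn}(e_t(\rho_t))O_t$. For part 2, after $n$ updates part 1 gives $n\epsilon\le\sqrt n(\sqrt{2S}+2.4)$.

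For part 3, use $G_t=e_t(\rho_t)O_t/2$, the gradient of $e_t^2/4$, which has norm at most one. If $R$ is the squared-loss regret, then $V_T\le(K+R)/4$. Convexity and Theorem 12 give
$$R/4\le\sqrt{(K+R)/4+1024}\,\big(\sqrt{2S}+2.7\big)+17(S+1).$$
Solving for $R$ proves the claim. ∎

The prior allows an approximate physical model to be used. If $\rho\propto e^{-\beta H}$ and $\pi\propto e^{-\beta H_0}$, then $S(\rho\|\pi)\le2\beta\|H-H_0\|_{\rm op}$. The bounds then depend only on this model error, even when $\rho$ is nearly pure.

## Appendix A Deferred Proofs

### A.1 Proof of Theorem 12

Define $P_t=\min_a\big[a+F_{U_t}(-L_t-aI)\big]$. The objective is convex in $a$. For $P_{t-1}$, its first-order condition is $\operatorname{tr}X_t=1$. Hence
$$P_{t-1}=a_t+\int\operatorname{tr}M_t\,d\mu_{U_{t-1}} .$$

**One learning rate.** Let $m_t=\langle G_t,Q_t\rangle$ and $H=m_tI-G_t$. Then $\|H\|_{\rm op}\le2$ and $\langle H^2,Q_t\rangle=v_t\le1$. Put $A=-L_t-(a_t-m_t)I$ and $W=W_{U_t,A}$.

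Fix $0<\eta\le1/8$. Lemma 5 gives $W(\eta)\le e^{-\psi v_t}Y$, where $Y=\langle M_t,e^{\eta H}\rangle$. Since $e^s\le1+s+\frac{s^2}2(1+\frac{|s|}2)$ for $|s|\le1$,
$$e^{-2\eta}\operatorname{tr}M_t\le Y\le\langle M_t,\ I+\eta H+\psi_0H^2\rangle .$$
We also have $(1+\eta)e^{2\eta+\psi(\eta)}\le1+4\eta$ on $[0,1/8]$. Indeed, the left side is convex, equals $1$ at $0$, and is below $1.47$ at $1/8$. Equivalently, $\psi e^{-\psi-2\eta}\ge\psi_0$. Thus
$$(1-e^{-\psi v_t})Y\ge v_t\,\psi e^{-\psi-2\eta}\operatorname{tr}M_t\ge v_t\psi_0\operatorname{tr}M_t .$$
Combining these estimates,
$$W(\eta)\le\operatorname{tr}M_t+\eta\langle M_t,H\rangle+\psi_0\langle M_t,H^2-v_tI\rangle .$$

**One round.** Integrate against $\mu_{U_{t-1}}$. The last term integrates to zero by the definition of $Q_t$, so
$$a_t-m_t+\int W\,d\mu_{U_{t-1}}\le P_{t-1}-\langle G_t,X_t\rangle .$$
For $\eta\le U_{t-1}^{-1/2}\le1/32$,
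$$U_t(\eta^2+12\eta^3)\le\Big(1+\frac1{1024}\Big)\Big(1+\frac38\Big)<1.4 .$$
By (3), Lemma 8 applies with $\theta=1.4$. Since $\alpha e^{0.4}<3/4$,
$$P_t\le a_t-m_t+\int W\,d\mu_{U_t}\le P_{t-1}-\langle G_t,X_t\rangle+\tfrac34\big(\sqrt{U_t}-\sqrt{U_{t-1}}\big).$$

**The regret.** Write $U=U_T$. Summing and using $P_0\le F_{U_0}(0)\le\frac12\sqrt{U_0}$ gives $\sum_t\langle G_t,X_t\rangle\le\frac34\sqrt U-P_T$.

Apply Lemma 9 to $-L_T-aI$, where $a$ attains $P_T$. Let $u_*=\sqrt U/8-3/2\ge5/2$. For every $u\in[5/2,u_*]$ we have $\log(2u)/u<0.65$, and therefore
$$\operatorname{Reg}_T(X)\le\sqrt U\Big(1.4+\frac u2+\frac Su\Big)+2u^2+\frac92 .$$

If $\sqrt{2S}\le u_*$, take $u=\max\{5/2,\sqrt{2S}\}$. By (5), the bound is at most $\sqrt U(\sqrt{2S}+2.65)+4S+17$.

Otherwise take $u=u_*<\sqrt{2S}$. Then $\sqrt U=8u+12\le12.8u$, and the bound is at most $\sqrt U(\sqrt{2S}+1.4)+16.8S+4.5$. Both cases imply the theorem. ∎

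### A.2 Proof of Lemma 14

Let $\delta=128/y^2$ and $K=\lfloor h/\delta\rfloor$. Take $\mathcal T=\{s_k=s_0e^{k\delta}:0\le k\le K\}$ and put $Y_k=B(s_k)/\sqrt{s_k}$.

For $1\le j\le K-k$, the law of $Y_{k+j}$ given $Y_k$ is Gaussian with mean $\varrho Y_k$ and variance $1-\varrho^2$, where $\varrho=e^{-j\delta/2}$. Since $j\delta\le1$, we have $1-\varrho\ge j\delta/4=32j/y^2$. If $Y_k\le y+1/y$, then $y-\varrho Y_k\ge y(1-\varrho)/2$, and so
$$\mathbb P(Y_{k+j}\ge y\mid Y_k)\le\exp\Big(-\frac{y^2(1-\varrho)^2}{8(1-\varrho^2)}\Big)\le e^{-y^2(1-\varrho)/16}\le e^{-2j}.$$
These bounds sum over $j\ge1$ to less than $1/2$. Hence each event
$$\{y\le Y_k\le y+1/y\}\cap\{Y_i<y\text{ for all }k<i\le K\}$$
has probability at least $\frac12\mathbb P(y\le Y_k\le y+1/y)=\Omega(e^{-y^2/2}/y)$. The events are disjoint, and there are $K+1\ge hy^2/128$ of them. ∎

## Appendix B Characterizing the One-Sided Jensen Trace Inequality

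Gong et al. [13] study, for Hermitian $A,G$ with $\|G\|_{\rm op}\le\epsilon$, the inequality
$$\operatorname{tr}\Phi(A+G)\le\operatorname{tr}\Big[\frac{\epsilon I+G}{2\epsilon}\Phi(A+\epsilon I)+\frac{\epsilon I-G}{2\epsilon}\Phi(A-\epsilon I)\Big].\tag{7}$$
They prove it when $\Phi''$ is the Laplace transform of a nonnegative function, conjecture it for $\Phi(s)=s^{2k}$, and ask for an exact condition. The result below is independent of our regret analysis. Its proof bounds divided differences by the trapezoid rule, a known device for trace functions (see, e.g., [20]).

**Theorem 17.** *Let $\Phi\in C^2(\mathbb R)$. Then (7) holds for all $d$, all $\epsilon>0$ and all admissible $A,G$ if and only if $\Phi''$ is nonnegative and convex. In particular, it holds for $\Phi(s)=s^{2k}$ for every integer $k\ge1$.*

*Proof.* The case $d=1$ forces $\Phi$ to be convex, so assume it is. The left side of (7) is then convex in $G$ [6], and the right side is affine. It therefore suffices to consider the extreme points $G=\epsilon(2P-I)$, where $P$ is an orthogonal projection. Define
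$$C(x,y)=A-\epsilon I+xP+y(I-P),\qquad f(x,y)=\operatorname{tr}\Phi(C(x,y)).$$
Then $f_x=\langle P,\Phi'(C)\rangle$. The left side of (7) equals $f(0,0)+\int_0^{2\epsilon}f_x(x,0)\,dx$, and the right side equals $f(0,0)+\int_0^{2\epsilon}f_x(x,x)\,dx$. The right side minus the left side is thus
$$\int_0^{2\epsilon}\!\!\int_0^xf_{xy}(x,y)\,dy\,dx.\tag{8}$$

Work in an eigenbasis of $C(x,y)$, with eigenvalues $\lambda_i$. By the Daleckii–Krein formula [4, §V.3], the derivative of $C\mapsto\Phi'(C)$ is entrywise multiplication by
$$\Gamma_{ij}=\int_0^1\Phi''\big((1-s)\lambda_i+s\lambda_j\big)\,ds .$$
Using $P_{ii}=\sum_j|P_{ij}|^2$, we obtain
$$f_{xy}=\sum_{i,j}\Gamma_{ij}P_{ji}(\delta_{ij}-P_{ij})=\sum_{i,j}|P_{ij}|^2\Big[\frac{\Phi''(\lambda_i)+\Phi''(\lambda_j)}2-\Gamma_{ij}\Big].$$
If $\Phi''$ is convex, every bracket is nonnegative, and (7) follows.

Conversely, assume (7). Take $A=\operatorname{diag}(\lambda_1,\lambda_2)$ and let all four entries of $P$ equal $1/2$. Divide (8) by $\epsilon^2$ and let $\epsilon\to0$. This shows that on every interval, the mean of $\Phi''$ is at most the average of its endpoint values. If $\Phi''$ were not convex, it would lie strictly above one of its chords somewhere. On a maximal subinterval where this happens, it meets the chord at both ends, so its mean exceeds the average of its endpoint values. This is a contradiction. ∎
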